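\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\begin{document}

\title{Why are Ring and Fully Connected Gossip Networks Robust to Jamming? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes that track a changing file through Poisson updates from a source and Poisson gossip among themselves. Each of $\tilde n$ jammers permanently cuts a distinct inter-node link, and all other links keep their rates. Kaswan and Ulukus found how the average version age scales in a jammed ring, and in a fully connected network with greedily placed jammers. We give a short proof of both results. The proof enlarges a set one node at a time and adds up the resulting drops in its age, without solving the age recursion. For the ring, the average age is $\Theta(\sqrt n+\tilde n)$ for every placement of the jammers. For the fully connected network, it is $O(\log n+\tilde n/n)$ for every placement, which extends the earlier bound, and the greedy placement attains this order. All constants are explicit.
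\end{abstract}

\section{Introduction}

We study how much a set of jammers can age the information in a gossip network. A source obtains new versions of a file at rate $\lambda_s$ and sends its current version to each of $n$ nodes at rate $\frac{\lambda}{n}$. The nodes relay what they hold, either around a ring or over a fully connected network, and $\tilde n$ of the links between them are permanently jammed. The version age of a node is the number of versions by which it trails the source. Let $\Delta$ be its long-term expectation, averaged over the nodes. How does $\Delta$ depend on $\tilde n$? How much do we need to know about the positions of the jammers to find out?

Kaswan and Ulukus \cite{KU23}, extending \cite{KU22}, answer the first question. Their main theorem \cite[Thms.~3 and~4]{KU23} says that in a ring with $\tilde n=cn^\alpha$ jammers, $\Delta=\Theta(\sqrt n)$ for $\alpha<\frac12$ and $\Delta=\Theta(n^\alpha)$ for $\alpha\geq\frac12$. The proof orders the ages along a line by a reflection argument, compares each line with a small ring, solves the age recursion on these rings, finds the best and worst jammer positions for them, and estimates the resulting sums of products by Gaussian integrals. For the fully connected network with a greedy placement of jammers, \cite[Lems.~5 and~6]{KU23} gives $\Delta=O(\log n)$ when $\tilde n=O(n\log n)$, and $\Delta=O(n^{\alpha-1})$ when $\tilde n=cn^\alpha$, $1<\alpha\leq2$. Whether another placement does more harm is left open there.

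Version age without jammers is surveyed in \cite{survey}. In that literature, \cite{Yates} derives the recursion for the age of a set of nodes and the $\log n$ scaling of the fully connected network, \cite{BBU} proves the $\sqrt n$ scaling of the ring, and \cite{SU26} studies rings with non-Poisson updates. The works closest to our method are \cite{SU23,SU24,Mar}. Of these, \cite{SU23,SU24} write the recursion in the balance form that we use, follow a chain of growing sets with a bound on their incoming links, and unroll the result into sums of products, while \cite[Lem.~2]{Mar} discards the source term and telescopes to get an upper bound for complete bipartite networks. Our Lemma~\ref{lem:upper} is a variant of these arguments. In another direction, \cite{MM} identifies age with a first passage time and bounds it by the growth of balls in the graph. That method offers a second route to the jammed ring, through time reversal, a union bound over paths, and tail estimates for sums of exponential variables. Its general upper bound is proportional to the maximum degree, and so does not give the fully connected result.

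In this paper, we obtain both results of \cite{KU23} from one balance equation whose terms are all nonnegative. The main step is a stopping rule: we enlarge a set only while doing so lowers its age substantially, and when we stop, the equation forces the remaining age to be large. For a ring with any placement of jammers, we show that
\begin{align}\label{eqn:ring}
\max\Big\{\tilde n,\ \sqrt n-\frac12\Big\}\leq\frac{\lambda}{\lambda_s}\Delta\leq\tilde n+3\sqrt n.
\end{align}
The proof needs no auxiliary network, no search for extremal jammer positions, and no product, integral or tail estimate.

Then, for a fully connected network with any placement of jammers, we show that
\begin{align}\label{eqn:fc}
\frac12\log n\leq\frac{\lambda}{\lambda_s}\Delta\leq\frac{4\tilde n}{n}+4\log n+6,
\end{align}
and that the greedy placement also has $\frac{\lambda}{\lambda_s}\Delta\geq\frac{\tilde n}{n}$. Thus, the greedy placement is the most harmful one up to a constant factor. The intermediate structural results of \cite{KU23}, on lines, mini-rings and single greedy steps, are neither used nor reproved here.

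\section{Preliminaries}

We use the model of \cite{KU23}. All updates arrive as independent Poisson processes, and a node that receives a file keeps the newer of the two versions. Node $i$ sends to node $j$ at rate $\lambda_{ij}$. In the ring ($n\geq3$), every link has rate $\frac\lambda2$ in each direction. In the fully connected network ($n\geq2$), every link has rate $\frac{\lambda}{n-1}$ in each direction. The analysis in \cite{KU23} replaces this rate by $\frac\lambda n$, and our proofs hold for either choice. Each jammer sets both rates of a distinct inter-node link to zero and changes nothing else. The words \emph{neighbor}, \emph{connected} and \emph{component} refer to the graph of unjammed links on the $n$ nodes. Logarithms are natural, and $H_k=\sum_{j=1}^k\frac1j$, with $H_0=0$.

Let $\Delta_i(t)$ be the version age of node $i$ at time $t$, starting from zero. For a nonempty set $S$ of nodes, let $\Delta_S(t)=\min_{i\in S}\Delta_i(t)$. We normalize ages and rates as
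\begin{align}
u_S=\frac{\lambda}{\lambda_s}\lim_{t\to\infty}\mathbb E[\Delta_S(t)],\qquad r_i(S)=\frac1\lambda\sum_{j\in S}\lambda_{ij},
\end{align}
and write $u_v=u_{\{v\}}$. The normalized average age is $u=\frac1n\sum_vu_v=\frac{\lambda}{\lambda_s}\Delta$.

Our starting point is the recursion of Yates \cite[Thm.~1]{Yates}, arranged as in \cite[Eqn.~(4)]{SU24}: for every nonempty $S$,
\begin{align}\label{eqn:balance}
1=\frac{|S|}{n}\,u_S+\sum_{i\notin S}r_i(S)\big(u_S-u_{S\cup\{i\}}\big).
\end{align}
To see why it holds, note that $\Delta_S(t)$ increases by one at rate $\lambda_s$, is reset to zero at rate $\frac{\lambda|S|}{n}$, and is replaced by $\Delta_{S\cup\{i\}}(t)$ at rate $\lambda r_i(S)$ for each $i\notin S$. No other event changes it. The expectations therefore satisfy a linear system of differential equations, which is triangular with negative diagonal when the sets are ordered by size. They converge to its equilibrium, which is (\ref{eqn:balance}).

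We call $u_S-u_{S\cup\{i\}}$ the \emph{drop} caused by adding $i$ to $S$. A minimum over a larger set cannot be larger, so every drop, and hence every term in (\ref{eqn:balance}), is nonnegative. When a set is grown from $\{v\}$ one node at a time, $u_v$ equals the age of the final set plus the sum of the drops.

\section{Bounds on Age of a Node}

The bounds in this section hold for any topology.

\subsection{Lower Bound}

\begin{lemma}\label{lem:components}
If node $v$ lies in a component $C$, then $u_v\geq\frac{n}{|C|}$. Consequently, $u$ is at least the number of components.
\end{lemma}

\begin{Proof}
For $S=C$, the sum in (\ref{eqn:balance}) vanishes, so $u_v\geq u_C=\frac{n}{|C|}$. The nodes of $C$ thus contribute at least $1$ to $u$.
\end{Proof}

\begin{lemma}\label{lem:lower}
Let $b_1,\ldots,b_n>0$, and suppose that $\sum_{i\notin S}r_i(S)\leq b_{|S|}$ for every connected set $S$. Then, for each node $v$, there is a $k\in\{1,\ldots,n\}$ such that
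\begin{align}
2u_v\geq\frac nk+\sum_{j=1}^{k-1}\frac1{b_j}.
\end{align}
\end{lemma}

\begin{Proof}
Start with $S=\{v\}$. As long as some neighbor of $S$ causes a drop larger than $\frac{1}{2b_{|S|}}$, add it to $S$. The set stays connected, and the process stops at some size $k$. At that point, the sum in (\ref{eqn:balance}) is at most $\frac12$, so $u_S\geq\frac{n}{2k}$. Adding the $k-1$ drops gives the claim.
\end{Proof}

\subsection{Upper Bound}

\begin{lemma}\label{lem:upper}
Let $W$ be a set of nodes, $1\leq k\leq|W|$, and $a_1,\ldots,a_{k-1}>0$. Suppose that $\sum_{i\in W\setminus S}r_i(S)\geq a_{|S|}$ for every $S\subseteq W$ with $1\leq|S|<k$. Then, for each $v\in W$,
\begin{align}
u_v\leq\frac nk+\sum_{j=1}^{k-1}\frac1{a_j}.
\end{align}
\end{lemma}

\begin{Proof}
For each such $S$, some node of $W\setminus S$ causes a drop of at most $\frac{1}{a_{|S|}}$, since otherwise the sum in (\ref{eqn:balance}) would exceed $1$. Start with $S=\{v\}$ and add such nodes until $|S|=k$. By (\ref{eqn:balance}), the final set has $u_S\leq\frac nk$. Adding the $k-1$ drops gives the claim.
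\end{Proof}

\section{Average Age of Jammed Ring Network}

Wherever they are placed, $\tilde n\geq1$ jammers cut the ring into exactly $\tilde n$ components. We need no other information about their positions.

\subsection{Lower Bound on Average Age}

\begin{theorem}\label{thm:ringlower}
For any placement of $0\leq\tilde n\leq n$ jammers on a ring, $u\geq\max\{\tilde n,\sqrt n-\frac12\}$.
\end{theorem}

\begin{Proof}
Lemma~\ref{lem:components} gives $u\geq\tilde n$. At most two links enter a connected set, each of normalized rate $\frac12$. Hence, Lemma~\ref{lem:lower} applies with $b_j=1$, and every node has $2u_v\geq\frac nk+k-1\geq2\sqrt n-1$.
\end{Proof}

\subsection{Upper Bound on Average Age}

\begin{theorem}\label{thm:ringupper}
For any placement of $0\leq\tilde n\leq n$ jammers on a ring, $u\leq\tilde n+3\sqrt n$.
\end{theorem}

\begin{Proof}
Let $v$ lie in a component $C$. Every nonempty proper subset of $C$ has a link to the rest of $C$. Hence, Lemma~\ref{lem:upper} applies with $W=C$, $a_j=\frac12$ and $k=\min\{|C|,\lceil\sqrt n\,\rceil\}$, and gives
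\begin{align}
u_v\leq\frac nk+2(k-1)\leq\max\Big\{\frac{n}{|C|},\sqrt n\Big\}+2\sqrt n.
\end{align}
If $\tilde n=0$, the right side is $3\sqrt n$. Otherwise, bound it by $\frac{n}{|C|}+3\sqrt n$ and average over $v$. The first term contributes $1$ for each of the $\tilde n$ components.
\end{Proof}

Theorems~\ref{thm:ringlower} and~\ref{thm:ringupper} prove (\ref{eqn:ring}). For fixed $\lambda_s$, $\lambda$ and $c>0$, and any placement of $\tilde n=cn^\alpha\leq n$ jammers, they give
\begin{align}
\Delta=\begin{cases}\Theta(\sqrt n),&0\leq\alpha<\frac12,\\ \Theta(n^\alpha),&\frac12\leq\alpha\leq1,\end{cases}
\end{align}
which contains \cite[Thms.~3 and~4]{KU23}. For $\alpha>\frac12$, they also determine the leading constant: $\Delta=(1+o(1))\frac{\lambda_s}{\lambda}\tilde n$, uniformly over all placements.

\section{Average Age of Jammed Fully Connected Network}

Here, the jammers can leave behind any graph. However, after setting aside at most $\frac{4\tilde n}{n}$ nodes, what remains is dense enough for Lemma~\ref{lem:upper}. We find these nodes by the standard deletion argument for subgraphs of large minimum degree; see, e.g., \cite[Sec.~1.2]{Diestel}. The sum in (\ref{eqn:dense}) below is familiar from first passage percolation on the complete graph \cite{Janson}.

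\subsection{Arbitrary Placement}

\begin{theorem}\label{thm:fc}
For any placement of $0\leq\tilde n\leq\binom n2$ jammers on a fully connected network, $\frac12\log n\leq u\leq\frac{4\tilde n}{n}+4\log n+6$.
\end{theorem}

\begin{Proof}
Each node receives gossip at a total normalized rate of at most $1$. Hence, Lemma~\ref{lem:lower} applies with $b_j=j$, and every node has
\begin{align}
2u_v\geq\frac nk+H_{k-1}\geq\log\frac nk+\log k=\log n.
\end{align}

For the upper bound, start with $W$ equal to the set of all nodes. As long as some node of $W$ has more than $\frac{|W|}{2}$ jammed links to other nodes of $W$, remove it from $W$. Let $w\geq1$ be the final size of $W$. No jammed link is counted at two removals, so
\begin{align}\label{eqn:removed}
\tilde n\geq\sum_{m=w+1}^{n}\frac m2=\frac{(n-w)(n+w+1)}{4}\geq\frac{(n-w)n}{4}.
\end{align}

Let $k=\lceil\frac w2\rceil$. If $S\subseteq W$ has size $j<k$, then each of its nodes has at least $w-j-\lfloor\frac w2\rfloor=k-j$ unjammed links to $W\setminus S$, each of normalized rate at least $\frac1n$. Lemma~\ref{lem:upper} with $a_j=\frac{j(k-j)}{n}$ gives, for $v\in W$,
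\begin{align}\label{eqn:dense}
u_v\leq\frac nk+\sum_{j=1}^{k-1}\frac{n}{j(k-j)}=\frac nk\,(1+2H_{k-1}).
\end{align}
Each removed node has $u_v\leq n$ by (\ref{eqn:balance}). Therefore,
\begin{align}
u\leq(n-w)+\frac wk\,(1+2H_{k-1})\leq\frac{4\tilde n}{n}+4\log n+6,
\end{align}
where we used (\ref{eqn:removed}), $w\leq2k$ and $H_{k-1}\leq1+\log n$.
\end{Proof}

Theorem~\ref{thm:fc} proves (\ref{eqn:fc}). It gives $\Delta=\Theta(\log n)$ when $\tilde n=O(n\log n)$, and $\Delta=O(n^{\alpha-1})$ when $\tilde n=O(n^\alpha)$, $1<\alpha\leq2$. This contains \cite[Lems.~5 and~6]{KU23} and removes their assumption on the placement.

\subsection{Greedy Placement}

The greedy placement of \cite{KU23} has the following form. Let $q$ be the largest integer with $\binom q2\leq\binom n2-\tilde n$. The unjammed links fully connect a group of $q$ nodes, any leftover links join one further node to this group, and all other nodes are isolated.

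\begin{theorem}\label{thm:greedy}
For the greedy placement of $0\leq\tilde n\leq\binom n2$ jammers, $u\geq\frac{\tilde n}{n}$. Hence, $u=\Theta(\log n+\frac{\tilde n}{n})$ for this placement.
\end{theorem}

\begin{Proof}
There are at least $n-q$ components, so $u\geq n-q$ by Lemma~\ref{lem:components}. Every jammed link meets one of the $n-q$ nodes outside the group, so $\tilde n\leq(n-q)n$. This proves the first claim, and Theorem~\ref{thm:fc} then gives the second.
\end{Proof}

In particular, $cn^\alpha\leq\binom n2$ greedily placed jammers give $\Delta=\Theta(n^{\alpha-1})$ for $1<\alpha\leq2$. This lower bound cannot hold for all placements. For even $n$, jamming the $\frac{n^2}{4}$ links between two halves of the network leaves $u=O(\log n)$, because (\ref{eqn:dense}) holds within each half with $k=\frac n2$.

\section{Conclusion}

We derived the scaling laws of \cite{KU23} by adding up the drops in age along a growing set of nodes. In the ring, the average version age is $\Theta(\sqrt n+\tilde n)$ for every placement of the jammers, where $\tilde n$ counts the components and $\sqrt n$ comes from balancing $k$ against $\frac nk$. In the fully connected network, the same lemmas give $O(\log n+\frac{\tilde n}{n})$ for every placement, and the greedy placement attains this order. We have not determined whether the greedy placement is exactly the most harmful one.

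\begin{thebibliography}{99}

\bibitem{KU23} P.~Kaswan and S.~Ulukus. How robust are timely gossip networks to jamming attacks? arXiv:2303.11310, 2023.

\bibitem{KU22} P.~Kaswan and S.~Ulukus. Age of gossip in ring networks in the presence of jamming attacks. In \emph{Asilomar Conference}, 2022. arXiv:2205.03328.

\bibitem{survey} P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. arXiv:2312.16163.

\bibitem{Yates} R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, 2021. arXiv:2102.02893.

\bibitem{BBU} B.~Buyukates, M.~Bastopcu, and S.~Ulukus. Age of gossip in networks with community structure. arXiv:2105.02867, 2021.

\bibitem{SU26} A.~Srivastava and S.~Ulukus. Age of gossip in ring networks with non-Poisson updates. arXiv:2605.05152, 2026.

\bibitem{SU23} A.~Srivastava and S.~Ulukus. Age of gossip on a grid. In \emph{Allerton Conference}, 2023. arXiv:2307.08670.

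\bibitem{SU24} A.~Srivastava and S.~Ulukus. Network connectivity--information freshness tradeoff in information dissemination over networks. arXiv:2405.19310, 2024.

\bibitem{Mar} T.~J. Maranzatto. Age of gossip in random and bipartite networks. arXiv:2401.11580, 2024.

\bibitem{MM} T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710, 2024.

\bibitem{Diestel} R.~Diestel. \emph{Graph Theory}. Springer, 5th edition, 2017.

\bibitem{Janson} S.~Janson. One, two and three times $\log n/n$ for paths in a complete graph with random weights. \emph{Combinatorics, Probability and Computing}, 8(4):347--361, 1999.

\end{thebibliography}

\end{document}
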